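\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Square-Root Law for Unlearning Gaussian Examples from Linear Knowledge Transfer Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many weights must be rewritten for a linear corrector of an Artificial Intelligence (AI) system to forget one of its examples? Let the corrector accept $k\geq(\ln n)^4$ independent standard Gaussian examples in $\Real^n$ with false alarm probability $1/M$, where $M\geq k$. Let $\rho$, the ratio of $k$ to the storage capacity, be at most $1-\varepsilon$. We show that the least expected number of rewritten weights, over all learning rules and exact unlearning procedures, has order $\ln M\sqrt{k/\ln(e/\rho)}$. When $\ln M/\ln k\to\infty$, we find the sharp constants for $\rho\to0$ and for $\rho$ approaching $1$. Both are attained by non-iterative rules. The lower bounds persist if the edit may leave $o(\ln M)$ nats of information about the example. For large fixed $M$ and any fixed $\rho<1$, the answer is $\Theta(\sqrt n)$. If $M$ exceeds a suitable power of $n$, every cascade of a fixed number of linear functionals also needs $\Omega(\sqrt k)$ rewritten weights.
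\end{abstract}

\end{frontmatter}

\section{Introduction}

Tyukin, Gorban, Sofeikov and Romanenko \cite{TGSR} proposed to teach a legacy AI system by attaching units made of one or two linear functionals. They set three requirements: the errors found by the teacher are corrected, existing skills are kept, and the new knowledge can be unlearned by changing a small part of the parameters. The first two are governed by stochastic separation theorems \cite{GT,GGT} and by the capacity of the perceptron \cite{Gardner}. The third is met in \cite{TGSR} because a unit can be detached. This, however, discards everything the unit has learned. Withdrawing a single example from a Fisher discriminant changes all of its weights.

Withdrawing an example so that the model is distributed as if it had never been seen is known as exact unlearning \cite{Cao,Ginart}. Existing theory bounds the probability that retraining is needed \cite{Ullah} and the information that has to be stored \cite{Lu,Radic}. Practical methods often edit only a selected set of weights \cite{Fan}. We know of no earlier result on how large this set must be when the learning rule itself may be designed to keep it small. The quantity in question is the average sensitivity of the rule, in the sense of Varma and Yoshida \cite{VY}.

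In this work we determine it for a functional that stores $k\geq(\ln n)^4$ Gaussian examples in $\Real^n$ with false alarm probability $1/M\leq1/k$, at a fraction $\rho\leq1-\varepsilon$ of its capacity. The answer has order
\[
\ln M\,\sqrt{k/\ln(e/\rho)}.
\]
At a fixed load, this says that a fraction $\Theta(k^{-1/2})$ of the weights is necessary and sufficient, and that statement holds for every sufficiently large $M$. When $\ln M/\ln k\to\infty$ we obtain the sharp constants at both ends of the range of loads. Cascades of a fixed number of functionals obey a square-root lower bound too, once $M$ exceeds a power of $n$.

The lower bounds rest on the fact that stored examples leave a trace in the weights which no single weight can change much. Correlation tests of this type come from the tracing attacks of \cite{Dwork}. Ours are clipped so as to withstand arbitrary changes of a few weights. The upper bounds use clipped Hebbian weights \cite{Sompolinsky}, dithered rounding \cite{Schuchman}, and a variance inequality for log-concave measures in the Hamming metric.

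Section \ref{sec:background} states the main theorem and proves the lower bounds. Section \ref{sec:framework} gives the algorithms that attain them. Section \ref{sec:example} works through an example, and Section \ref{sec:conclusion} concludes.

\section{Mathematical background}\label{sec:background}

Let
\[
\Y=(y_1,\dots,y_k)
\]
be an i.i.d.\ standard Gaussian sample in $\Real^n$, and let $\Y^{(i)}$ be the sample without $y_i$. Write $g$ for a standard normal variable, and $\varphi,\Phi$ for its density and distribution function. Define $b$ by $\Phi(-b)=1/M$, so that $b^2\sim2\ln M$ as $M\to\infty$. A vector $w\neq0$ {\it stores} a sample if the functional
\[
\ell(x)=\langle w,x\rangle-b\|w\|
\]
is non-negative on it. This functional accepts a new random point with probability $1/M$. The {\it load} is
\[
\rho=k\,\E(g+b)_+^2/n,\qquad kb^2\leq n\rho\leq k(1+b^2).
\]
The value $\rho=1$ is Gardner's storage capacity \cite{Gardner,Stojnic}.

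Throughout, $n\to\infty$, $(\ln n)^4\leq k\leq n$, and $M=M(n)\geq M_0$, where $M_0$ is a large absolute constant. Inequalities are asserted for large $n$. The letters $c,C$ denote positive constants.

A {\it scheme} consists of a learning rule $F$ and an editor, both possibly randomized. The rule returns weights $w=F(\Y)$ that store $\Y$ with probability $1-o(1)$. The editor receives $(\Y,w,i)$ and returns new weights $w^{(i)}$. The {\it cost} and the {\it leakage} of the scheme are
\[
s=\frac1k\sum_{i=1}^k\E N_i,\qquad J=\frac1k\sum_{i=1}^kJ_i .
\]
Here $N_i$ is the number of coordinates in which $w$ and $w^{(i)}$ differ, and $J_i$ is the conditional mutual information $I(y_i;w^{(i)}\,|\,\Y^{(i)})$. The scheme is {\it exact} if, given $\Y$, the vector $w^{(i)}$ has the law of $F(\Y^{(i)})$, and $F(\Y^{(i)})$ stores $\Y^{(i)}$ with probability $1-o(1)$. Exact schemes have $J=0$. How small can their cost be?

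Let $[z]_\tau$ be $z$ clipped to $[-\tau,\tau]$, and put
\[
\psi_\tau(z)=z-[z]_\tau,\qquad \|\psi_\tau\|^2=\E\psi_\tau(g)^2,\qquad
\kappa=\max_{\tau>0}\tau\|\psi_\tau\|\approx0.390 .
\]

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$ and let $\rho\leq1-\varepsilon$.
\begin{itemize}
\item[(a)] Every exact scheme has $s\geq c\,b^2\sqrt{k/\ln(e/\rho)}$. Some exact scheme has $s\leq C_\varepsilon b^2\sqrt k$. If $M\geq k$, some exact scheme has $s\leq C_\varepsilon b^2\sqrt{k/\ln(e/\rho)}$.
\item[(b)] If $\ln M/\ln k\to\infty$ and $\rho\to0$, the least cost of an exact scheme is
\[
s=(1+o(1))\,\frac{b^2\sqrt k}{4\kappa\sqrt{2\ln(1/\rho)}} .
\]
\item[(c)] If $\ln M/\ln k\to\infty$ and $\rho\to\rho_0\in(0,1)$, the least cost satisfies
\[
\frac1{\sqrt{6\pi(1-\rho_0)}}-\frac12-o(1)\leq\frac{s\sqrt k}{n}\leq\frac1{\sqrt{6\pi(1-\rho_0)}} .
\]
\end{itemize}
\end{theorem}

The proof is completed at the end of Section \ref{sec:framework}. We use the notation
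\[
S=k^{-1/2}\sum_iy_i,\qquad S^{(i)}=S-k^{-1/2}y_i .
\]
Standard concentration inequalities can be found in \cite{Vershynin}. By Bernstein's inequality, with probability $1-o(1)$ we have, uniformly in $j$,
\begin{equation}\label{eq:columns}
\frac1k\sum_i|y_{ij}|=\sqrt{2/\pi}+o(1),\qquad\frac1k\sum_iy_{ij}^2\leq2 .
\end{equation}

The scale $\|w\|$ may depend on the example being removed. The following lemma lets us treat all scales at once.

\begin{lemma}\label{lem:chain}
Fix $i$ and $\zeta>0$. Let signs $\sigma_j$ and a set $\mathcal A\subset[0,\infty)^n$ be determined by $\Y^{(i)}$, $w^{(i)}$ and $(|y_{ij}|)_j$. Suppose that $\mathcal A$ is totally ordered coordinatewise. Then
\[
Z=\sup_{a\in\mathcal A}\Big(\sum_j\sigma_j\,\sign(y_{ij})\,a_j-\zeta\|a\|^2\Big)_+
\]
satisfies $\E Z\leq C(1+J_i)/\zeta$.
\end{lemma}
{\it Proof of Lemma \ref{lem:chain}}. By scaling we may take $\zeta=1$, and we may add $0$ to $\mathcal A$. Suppose first that $y_i$ is independent of $(\Y^{(i)},w^{(i)})$. Given the data that determine $\mathcal A$, the signs in the sum are independent and uniform.

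Let $Z_v$ be the supremum of the sum over $a\in\mathcal A$ with $\|a\|^2\leq v$. Comparable non-negative vectors satisfy $\|a-a'\|^2\leq\big|\|a\|^2-\|a'\|^2\big|$. So this part of $\mathcal A$ is covered by $1+\delta^{-2}$ balls of radius $\delta\sqrt v$, and Dudley's inequality gives $\Prob(Z_v\geq x)\leq Ce^{-cx^2/v}$. If $Z>z\geq1$, then $Z_{2^{l+1}z}\geq2^lz$ for some integer $l\geq0$. Summing over $l$ gives $\Prob(Z>z)\leq Ce^{-cz}$, and so $\E e^{c'Z}\leq C$.

The true joint law has relative entropy $J_i$ with respect to the independent one. The entropy variational inequality therefore gives $c'\E Z\leq J_i+\ln C$. $\square$

\begin{theorem}\label{thm:low}
For every $\eta\in(0,1)$ there is $A$ such that every scheme with $\rho\leq1$ and $b^2\geq A(1+J)$ has
\[
s\geq\frac{(1-\eta)\,b^2\sqrt k}{4\kappa\sqrt{2\ln(1/\rho)}+A}.
\]
\end{theorem}
{\it Proof of Theorem \ref{thm:low}}. It is enough to take $\eta$ small and obtain the factor $1-O(\eta)$.

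{\it Step 1: column sums.} Choose $\tau_0\geq1$ such that $\tau\|\psi_\tau\|\leq\eta\kappa$ for $\tau\geq\tau_0$. Put $\omega(\tau)=\max(\kappa,\tau)$ for $\tau<\tau_0$, and $\omega(\tau)=\tau/\eta$ otherwise. Then $\omega$ is non-decreasing and $\omega(\tau)\|\psi_\tau\|\leq\kappa$. Define
\[
R_j=\sup_{\tau\geq0}\ \omega(\tau)\Big|k^{-1/2}\sum_i\psi_\tau(y_{ij})\Big| .
\]
Since $\psi_\tau(y)=\int_\tau^\infty\sign(y)\one_{|y|>z}\,dz$, we have
\[
\E R_j\leq\int_0^\infty\omega(z)\sqrt{2\Phi(-z)}\,dz\leq C_\eta .
\]

We use Adamczak's inequality \cite[Theorem 4]{Adamczak}. Let $Z=\sup_f|\sum_if(X_i)|$ with independent centred summands, let $v=\sup_f\sum_i\E f(X_i)^2$, and let $K$ be the sub-exponential norm of $\max_i\sup_f|f(X_i)|$. Then, for $\delta>0$,
\[
\Prob(Z\geq2\E Z+z)\leq e^{-z^2/((2+\delta)v)}+3e^{-z/(C_\delta K)} .
\]
For $Z=\sqrt kR_j$ we have $v\leq\kappa^2k$. The functions are bounded by $C_\eta(1+y^2)$, so $K\leq C_\eta\ln k$. Take $\delta=\eta/2$ and integrate. As $\ln n=o(\sqrt k/\ln k)$, this gives
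\[
\E\big[R_j^2\one_{R_j>\kappa t}\big]\leq C_\eta e^{-t^2/(2+\eta)},\qquad0\leq t\leq\ln n .
\]
Set $t=\sqrt{(2+\eta)\ln(1/\rho)}+A_1$, with $A_1=A_1(\eta)$ large. Since $n\rho\leq2kb^2$, Markov's inequality shows that with probability at least $1-\eta$,
\begin{equation}\label{eq:R}
\sum_jR_j^2\one_{R_j>\kappa t}\leq\eta^2\kappa^2kb^2 .
\end{equation}
Let $\mathcal G$ be the event that $w$ stores $\Y$ and that (\ref{eq:columns}) and (\ref{eq:R}) hold. Its probability is at least $1-2\eta$.

{\it Step 2: the trace.} Let $x_0=\eta/\tau_0$ and $\chi(z)=\min(z_+,1)$. Call a coordinate of $x\in\Real^n$ small if $|x_j|<x_0$, and large otherwise. Define
\[
T_i(x)=\sum_{j\ \mathrm{small}}[x_jy_{ij}]_\eta+\sum_{j\ \mathrm{large}}\chi\big(\sign(x_j)S_j^{(i)}\big)\,[x_jy_{ij}]_1 .
\]
The term of a large coordinate is zero or has the sign of $S_j^{(i)}y_{ij}$, whatever the value of $x_j$. Hence changing one coordinate of $x$ changes $T_i$ by at most $1+\eta$.

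Put
\[
D=\kappa t+x_0^{-1}+x_0^{-2},\qquad u=\frac{b\sqrt k}{2D},\qquad x=\frac{uw}{\|w\|}.
\]
On $\mathcal G$ the average of $\langle x,y_i\rangle$ over $i$, which equals $k^{-1/2}\sum_jx_jS_j$, is at least $bu$. We pass from it to the average of $T_i(x)$ in three moves.

First multiply each large term by $\chi(\sign(x_j)S_j)$. Since $z(1-\chi(z))\leq1$, the loss is at most $k^{-1/2}\sum_{\mathrm{large}}|x_j|\leq k^{-1/2}u^2/x_0$.

Next clip the products. We have $x_jy-[x_jy]_a=x_j\psi_{a/|x_j|}(y)$. Moreover $\omega(a/|x_j|)\geq\max(\kappa,1/|x_j|)$, both for small coordinates with $a=\eta$ and for large ones with $a=1$. By (\ref{eq:R}) and the Cauchy--Schwarz inequality, the loss is at most
\[
k^{-1/2}\sum_j\min\big(x_j^2,|x_j|/\kappa\big)R_j\leq k^{-1/2}\kappa tu^2+\eta bu .
\]

Finally replace $S_j$ by $S^{(i)}_j$ inside $\chi$. There are at most $u^2/x_0^2$ large coordinates, so by (\ref{eq:columns}) the loss is at most $k^{-1/2}u^2/x_0^2$. Altogether, on $\mathcal G$,
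\begin{equation}\label{eq:trace}
\frac1k\sum_iT_i(x)\geq(1-\eta)bu-\frac{Du^2}{\sqrt k}=\Big(\frac12-\eta\Big)bu .
\end{equation}

{\it Step 3: the trace after editing.} Let $x'=uw^{(i)}/\|w\|$. Then
\[
T_i(x')=\sum_j\sign(w_j^{(i)}y_{ij})\,(a_j^1-a_j^2+a_j^3),
\]
where $a_j^1=\min(|x_j'y_{ij}|,\eta)$, $a_j^2=a_j^1\one_{|x'_j|\geq x_0}$, and
\[
a_j^3=\chi\big(\sign(w_j^{(i)})S_j^{(i)}\big)\min(|x'_jy_{ij}|,1)\,\one_{|x_j'|\geq x_0}.
\]
Each of the three vectors is non-decreasing in the scalar $u/\|w\|$. Each has squared norm at most $N_i+\sum_jx_j^2y_{ij}^2$. Apply Lemma \ref{lem:chain} to the three families obtained by varying this scalar, with $\zeta=\eta b/u=o(1)$. We get
\[
T_i(x)\leq(1+\eta)N_i+T_i(x')\leq(1+\eta+3\zeta)N_i+3\zeta\sum_jx_j^2y_{ij}^2+Z_i,
\]
where $Z_i\geq0$ and $\E Z_i\leq C(1+J_i)/\zeta$. Average over $i$, integrate over $\mathcal G$, and use (\ref{eq:columns}) and (\ref{eq:trace}):
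\[
(1-2\eta)\Big(\frac12-\eta\Big)bu\leq(1+2\eta)s+6\eta bu+\frac{C(1+J)}{\eta b^2}\,bu .
\]
For $A\geq C/\eta^2$ this gives $s\geq(1-O(\eta))bu/2=(1-O(\eta))b^2\sqrt k/(4D)$. The statement follows on enlarging $A$. $\square$

Close to capacity, the weights must be nearly proportional to $S$. A second trace exploits this.

\begin{theorem}\label{thm:high}
Let $M\to\infty$ and $\rho\to\rho_0\in(0,1)$. Every scheme with $J=o(b^2)$ has
\[
\frac{s\sqrt k}{n}\geq\frac1{\sqrt{6\pi(1-\rho_0)}}-\frac12-o(1).
\]
\end{theorem}
{\it Proof of Theorem \ref{thm:high}}. Put $\Xi_j=k^{-1/2}\sum_i\sign(y_{ij})$. With probability $1-o(1)$ the vector $w$ stores $\Y$, (\ref{eq:columns}) holds, $\|S\|^2=(1+o(1))n$, and $\sum_j(\Xi_j)_+\leq(\frac12+o(1))n$. We work on this event. Let $u=b\sqrt k/\|w\|$ and $e=S-uw$. Since $\langle w,S\rangle\geq b\sqrt k\|w\|$,
\[
\|e\|^2\leq\|S\|^2-kb^2=(1-\rho_0+o(1))n .
\]
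Let $\Delta^2=12(1-\rho_0)$, and let $G$ be the distribution function with density $G'(z)=\frac3{2\Delta}(1-4z^2/\Delta^2)_+$. Then
\[
\sum_jG'(e_j)\geq\frac3{2\Delta}\Big(n-\frac{4\|e\|^2}{\Delta^2}\Big)\geq(1-o(1))\frac n\Delta .
\]

Define $T_i(x)=-\sum_jG(S_j^{(i)}-x_j)\,\sign(y_{ij})$. We have $S_j^{(i)}-uw_j=e_j-y_{ij}/\sqrt k$, and $G'$ is Lipschitz. Taylor's formula gives
\begin{align*}
\frac1k\sum_iT_i(uw)&=\frac1{\sqrt k}\sum_j\Big(G'(e_j)\frac1k\sum_i|y_{ij}|-G(e_j)\Xi_j\Big)+O(n/k)\\
&\geq\frac n{\sqrt k}\Big(\frac{\sqrt{2/\pi}}{\Delta}-\frac12-o(1)\Big).
\end{align*}

On the other hand $0\leq G\leq1$, so $T_i(uw)\leq N_i+\sup_{v>0}T_i(vw^{(i)})_+$. Split the coordinates according to the sign of $w^{(i)}_j$. On each part, the vectors with entries $G(S_j^{(i)}-vw_j^{(i)})$ form a totally ordered family with squared norms at most $n$. By Lemma \ref{lem:chain} with $\zeta=\sqrt{(1+J)/n}$, the expected supremum, averaged over $i$, is at most
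\[
C\sqrt{n(1+J)}=o(b\sqrt n)=o(n/\sqrt k).
\]
Taking expectations completes the proof. $\square$

We now turn to cascades. A {\it cascade of $r$ functionals} accepts or rejects a point according to an arbitrary function of the signs of $r$ affine functionals. It stores a sample if it accepts all its points and its acceptance region has Gaussian measure at most $1/M$. Exact schemes are defined as before. We count only the changed entries of the $n\times r$ weight matrix $W$. Thresholds and the decision function may be rewritten at no cost.

\begin{theorem}\label{thm:cascade}
For each fixed $r$ there are $c_r,C_r>0$ such that, if $M\geq n^{C_r}$, every exact scheme for cascades of $r$ functionals has
\[
s\geq c_r\min\Big(\sqrt k\,\frac{\ln M}{\ln n},\ k\Big).
\]
\end{theorem}
{\it Proof of Theorem \ref{thm:cascade}}. Constants here may depend on $r$. Let $s_0$ be ten times the claimed bound, and suppose that $s<s_0/10$. Choose $i$ uniformly and put $y=y_i$. Then $N_i\leq s_0$ with probability at least $0.9$. Given $i$, the point $y$ is independent of $(\Y^{(i)},W^{(i)})$. With probability $1-o(1)$ the cascade stores $\Y$, all examples have norm at most $2\sqrt n$, and $\|y\|_\infty\leq2\sqrt{\ln n}$.

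Say that a point is {\it near} a hyperplane if it lies within $n^{-5}$ of it. Let $P$ be the orthogonal projection onto the column span of $W$. If $y$ is accepted and is near none of the $r$ hyperplanes, then every $x$ with $\|P(x-y)\|\leq n^{-5}$ is accepted. Hence
\[
c\,n^{-5r}e^{-(\|Py\|+1)^2/2}\leq1/M,
\]
which gives $\|Py\|\geq B:=\sqrt{\ln M}$. So one of the two cases below must occur. We show that each, jointly with $N_i\leq s_0$, has probability at most $0.1+o(1)$. This is a contradiction.

{\it Case 1: $\|Py\|\geq B$.} Let $v=Py/\|Py\|$ and $\theta^2=C'\ln n/(kB^2)$, with $C'$ large. Write $v=\psi_\theta(v)+[v]_\theta$ coordinatewise. One of the two parts has inner product at least $B/2$ with $y$.

For the first part, write $v=Qa$, where the columns of $Q$ are an orthonormal basis of the span and $\|a\|=1$. The vector $\psi_\theta(Qa)$ depends only on the rows of $Q$ of norm above $\theta$. There are at most $r/\theta^2$ of them. Round these rows and $a$ to multiples of $n^{-2}$, which changes the inner products with the examples by $o(1)$. There are $\exp(C\theta^{-2}\ln n)$ rounded matrices and $n^C$ rounded vectors $a$.

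For a fixed rounded matrix, the set of $x$ with $\langle\psi_\theta(Qa),x\rangle\geq B/4$ for some rounded $a$ has measure at most $e^{-cB^2}$. It contains $k/10$ examples with probability at most $2^ke^{-ckB^2/10}$. For large $C'$ a union bound over the matrices applies. So the first part reaches $B/2$ with probability at most $0.1+o(1)$.

For the second part, write $v=Wa$ and put $v'=W^{(i)}a$. These vectors differ in at most $s_0$ coordinates. If $\langle[v]_\theta,y\rangle\geq B/2$ and $c_r$ is small, then
\[
\langle[v']_\theta,y\rangle\geq B/2-4\theta s_0\sqrt{\ln n}\geq B/4,\qquad\|[v']_\theta\|^2\leq1+s_0\theta^2\leq2 .
\]
The rounding of $[W^{(i)}a]_\theta$ to multiples of $\theta/n$ is determined by the position of $a$ relative to $O(n^2)$ hyperplanes in $\Real^r$. It thus ranges over a set of $n^C$ vectors that is independent of $y$. The displayed event has probability at most $n^Ce^{-cB^2}+o(1)=o(1)$.

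{\it Case 2: $y$ is near one of the hyperplanes.} Hyperplanes near fewer than $k/(10r)$ examples account for probability at most $0.1$. We show that the others account for $o(1)$.

Let $m=C(s_0+1)$ with $C$ large. With probability $1-o(1)$, no slab of half-width $n^{-2}$ whose normal has at most $2s_0$ non-zero entries contains $m$ examples. Indeed, rounding reduces the claim to $n^{O(s_0+1)}$ slabs of twice the width, and each of them contains $m$ examples with probability at most $(2/n)^m$.

Fix a column $w'$ of $W^{(i)}$ and put $m_0=k/(10r)-1$. For small $c_r$ we have $m\leq m_0^2/(5k)$. Call an affine functional a {\it candidate} if its hyperplane is near at least $m_0$ points of $\Y^{(i)}$ and its gradient is a unit vector $aw'+\delta$, where $\delta$ has at most $s_0$ non-zero entries. By the slab property, $a\neq0$.

Choose a maximal family of candidates in which any two share fewer than $m$ near points of $\Y^{(i)}$. It has fewer than $\lceil2k/m_0\rceil=O(1)$ members, since by inclusion--exclusion that many would cover more than $k$ points. The family is independent of $y$.

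Suppose that candidates $\ell,\tilde\ell$, with $|\tilde a|\leq|a|$, share at least $m$ near points. The functional $\tilde\ell-(\tilde a/a)\ell$ has modulus at most $2n^{-5}$ at these points, and its gradient has at most $2s_0$ non-zero entries. By the slab property the gradient has norm below $2n^{-3}$. Therefore $|\tilde a/a|\geq1/2$, and $|\tilde\ell-(\tilde a/a)\ell|\leq n^{-2}$ on the ball of radius $2\sqrt n$.

It follows that if $y$ is near the hyperplane of any candidate, then it is within $4n^{-2}$ of the hyperplane of a member of the family. This has probability $O(n^{-2})$. When $N_i\leq s_0$, each hyperplane still to be considered is that of a candidate for its column. $\square$

\begin{rem}\normalfont
The term $k$ in Theorem \ref{thm:cascade} is needed. One can solve the equations $\langle w,y_i\rangle=1$ using $k$ coordinates, and accept only this hyperplane by means of two functionals. Retraining then rewrites at most $2k$ weights. In view of Theorem \ref{thm:main}(a), Theorem \ref{thm:cascade} is sharp up to a factor $O(\ln n)$ for $r\geq2$ and $\rho\leq1-\varepsilon$.
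\end{rem}

\section{Reversible Knowledge Transfer Framework}\label{sec:framework}

\subsection{General setup}

As in \cite{TGSR}, a teacher marks a set $\Y$ of states of the student as errors, and the student receives a unit that detects them. The Gaussian distribution models the states after centring and whitening. The teacher keeps $\Y$. When an example is withdrawn, the teacher sends a patch listing the weights to be overwritten. The cost $s$ is the expected number of entries in this patch. Updating the threshold adds at most one entry, and the teacher's own computation is not counted.

\subsection{Reversible Knowledge Transfer Algorithms}

The first two algorithms are non-iterative, and the teacher needs only their column sums and the withdrawn example. In all three algorithms the parameters, including the factor $k^{-1/2}$, are the same for $\Y$ and for $\Y^{(i)}$.

\begin{algorithm}
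\caption{Ternary unit}\label{alg:ternary}
\begin{enumerate}
\item {\it Parameters}. Fix $\beta>1$ and a smooth odd function $\psi$ with $\E\psi(g)^2=1$, whose derivative lies between two positive constants. Put $\gamma=\E[g\psi(g)]$. Choose $t\geq1$ such that
\[
2n\gamma^2\varphi(t)^2/\Phi(-t)=\beta^2kb^2 .
\]
\item {\it Learning}. Compute $\Psi_j=k^{-1/2}\sum_i\psi(y_{ij})$ and set $w_j=\sign(\Psi_j)\one_{|\Psi_j|>t}$.
\item {\it Unlearning}. Subtract $k^{-1/2}\psi(y_{ij})$ from each $\Psi_j$ and rewrite the weights that change.
\end{enumerate}
\end{algorithm}

\begin{algorithm}
\caption{Dithered unit}\label{alg:dither}
\begin{enumerate}
\item {\it Parameters}. Put $\Delta=\sqrt{12(1-\rho_0)}$. Draw $d_1,\dots,d_n$ independently and uniformly from $[0,\Delta]$.
\item {\it Learning}. Let $w_j$ be the point of $d_j+\Delta\mathbb Z$ nearest to $S_j$.
\item {\it Unlearning}. Round each $S_j^{(i)}$ to the same lattice.
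\end{enumerate}
\end{algorithm}

The number $t$ in Algorithm \ref{alg:ternary} exists when $\rho$ is below a constant depending on $\beta$ and $\psi$. It satisfies $t\sim\sqrt{2\ln(1/\rho)}$ as $\rho\to0$.

\begin{theorem}\label{thm:local}
(a) There is an absolute $c>0$ with the following property. If $\rho$ is small enough in terms of $\beta,\psi$, and $ke^{-c(\beta-1)^2b^2}\to0$, then Algorithm \ref{alg:ternary} is an exact scheme with
\[
s\leq(1+o(1))\,\frac{\beta^2\,\E|\psi(g)|}{\gamma^2}\cdot\frac{b^2\sqrt k}{t}.
\]
(b) If $\rho\to\rho_0\in(0,1)$ and $\ln M/\ln k\to\infty$, then Algorithm \ref{alg:dither} is an exact scheme with $s\leq n/\sqrt{6\pi(1-\rho_0)k}$.
\end{theorem}
{\it Proof of Theorem \ref{thm:local}}. Both editors return the result of retraining. We bound the cost and check that $\Y$ is stored. The same estimates with $k-1$ summands apply to $\Y^{(i)}$.

(a) The variable $\psi(g)$ has a bounded continuous density and finite exponential moments. By the theorems of Richter and Cram\'er \cite[Chapters 7 and 8]{IL}, the density and upper tail of its normalized sum are $(1+o(1))\varphi(z)$ and $(1+o(1))\Phi(-z)$, uniformly for $0\leq z=o(k^{1/6})$. Here $t=O(\sqrt{\ln n})=O(k^{1/8})$.

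Condition on $y_{ij}=y$ with $|y|\leq k^{1/4}$. Larger values contribute $O(e^{-\sqrt k/3})$ to the expectations below, which is less than any power of $1/n$. The weight $w_j$ differs from $w_j^{(i)}$ when the sum without $y$ lies in one of two intervals of length $|\psi(y)|/\sqrt k$ adjacent to $\pm t$. This has probability
\[
(2+o(1))\,\varphi(t)\,|\psi(y)|/\sqrt k,
\]
and in that case $w_j-w_j^{(i)}=\sign(y)$. Hence $s=(2+o(1))n\varphi(t)\E|\psi(g)|/\sqrt k$. The equation for $t$ and the inequality $\Phi(-t)\leq\varphi(t)/t$ give the stated bound.

Put $L=2n\Phi(-t)$. It has order $kb^2/t^2$, so $L/b^2\to\infty$. Given $y$, the probability that $w_j\neq0$ is $(1+o(1))L/n$. The columns are independent, so $\|w\|^2=(1+o(1))L$ with probability $1-o(1)$. Since $w^{(i)}$ is independent of $y_i$,
\[
\E\langle w,y_i\rangle=\E\langle w-w^{(i)},y_i\rangle=(2+o(1))\frac{n\varphi(t)\gamma}{\sqrt k}=(\beta+o(1))\,b\sqrt L .
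\]
Also $\E[w_j^2y_{ij}^2e^{|y_{ij}|}]\leq CL/n$ with an absolute $C$. So for $0\leq z\leq1$,
\[
\ln\E e^{-z\langle w,y_i\rangle}\leq-z\,\E\langle w,y_i\rangle+CLz^2 .
\]
By Chernoff's bound, $\langle w,y_i\rangle<\frac{1+\beta}2b\sqrt L$ has probability at most $e^{-c(\beta-1)^2b^2}$. A union bound over $i$ shows that $\Y$ is stored.

(b) Given $\Y$, the $j$th weight changes with probability at most $|y_{ij}|/(\Delta\sqrt k)$. This gives the cost. The entries of $w-S$ are independent, uniform on $[-\Delta/2,\Delta/2]$, and independent of $\Y$. Hence $\|w\|^2=(2-\rho_0+o(1))n$ with probability $1-o(1)$. The vector $w-y_i/\sqrt k$ is independent of $y_i$. So, with probability $1-o(1)$, for all $i$,
\[
\langle w,y_i\rangle=\|y_i\|^2/\sqrt k+O(\sqrt{n\ln k})=(1+o(1))\,b\sqrt{n/\rho_0}.
\]
This exceeds $b\|w\|$ because $\rho_0(2-\rho_0)<1$. $\square$

When $\ln M$ is small compared with $\ln k$, these two rules may miss some examples. Algorithm \ref{alg:gibbs} enforces all the constraints jointly. Its analysis uses the following inequality, proved by the $L^2$ method as in \cite{CFM}. A related result for coordinate resampling, under uniform bounds on the curvature, appears in \cite{ALZ}. We need a bound that involves only the mean curvature.

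\begin{lemma}\label{lem:hamming}
Let $\mu$ have density proportional to $e^{-U}$ on $\Real^n$, where $U$ is smooth and $\nabla^2U\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$. Let $f$ be a measurable function that changes by at most $1$ when any one coordinate is changed. Then
\[
\Var_\mu f\leq\tfrac14\big(n+\lambda^{-1}\E_\mu\|\nabla U\|^2\big).
\]
\end{lemma}
{\it Proof of Lemma \ref{lem:hamming}}. For smooth compactly supported $u$, put
\[
D_j=e^U\partial_j(e^{-U}\partial_ju)=\partial_j^2u-\partial_jU\,\partial_ju,\qquad\mathcal Lu=\sum_jD_j .
\]
The functions $\mathcal Lu$ are dense among the centred functions in $L^2(\mu)$ \cite{CFM}. Bochner's identity gives $\E(\mathcal Lu)^2\geq\E\|\nabla^2u\|_{HS}^2+\lambda\E\|\nabla u\|^2$.

On each line parallel to the $j$th axis, $D_je^{-U}$ has integral zero and $f$ has oscillation at most $1$. Hence $|\E fD_j|\leq\frac12\E|D_j|$. By the Cauchy--Schwarz inequality,
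\begin{align*}
2|\E f\mathcal Lu|&\leq\big(n\,\E\|\nabla^2u\|^2_{HS}\big)^{1/2}+\big(\E\|\nabla U\|^2\,\E\|\nabla u\|^2\big)^{1/2}\\
&\leq\big(n+\lambda^{-1}\E\|\nabla U\|^2\big)^{1/2}\big(\E(\mathcal Lu)^2\big)^{1/2}.
\end{align*}
Now let $\mathcal Lu$ tend to $f-\E f$. $\square$

\begin{algorithm}
\caption{Gibbs unit}\label{alg:gibbs}
\begin{enumerate}
\item {\it Reduction}. Keep the first $\lceil k\E(g+b)_+^2/(1-\varepsilon)\rceil$ coordinates and set the other weights to zero. Denote the number of kept coordinates again by $n$.
\item {\it Parameters}. Fix $\eta\in(0,1/4)$ with $(1-\varepsilon)(1+\eta)^2/(1-2\eta)^2\leq1-\varepsilon/2$. Put $h=\eta b$ and $\lambda=n/\eta^2$. Take a smooth non-increasing $\alpha$ with $|\alpha'|\leq4$, equal to $\pi/2-n^{-2}$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
\[
V(x)=b^2\int_{x/h}^\infty\tan\alpha(z)\,dz .
\]
\item {\it Learning}. Draw $w$ from the law $\mu_\Y$ with density proportional to
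\[
\exp\Big(-\frac\lambda2\|w\|^2-\sum_lV(\langle w,y_l\rangle-b)\Big).
\]
\item {\it Unlearning}. Draw $w^{(i)}$, given $w$, from a coupling of $\mu_\Y$ and $\mu_{\Y^{(i)}}$ that minimizes the expected Hamming distance.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:gibbs}
For $\rho\leq1-\varepsilon$, Algorithm \ref{alg:gibbs} is an exact scheme with $s\leq C_\varepsilon b^2\sqrt k$.
\end{theorem}
{\it Proof of Theorem \ref{thm:gibbs}}. Constants here may depend on $\varepsilon$. We take $M_0$ so large that $b\geq12$. After the reduction, $kb^2\leq n\leq Ckb^2$. The function $V$ is smooth, convex and non-increasing. It vanishes on $[h,\infty)$, has $V(0)\geq n^2$, and satisfies
\begin{equation}\label{eq:V}
V''(x)\leq4\eta^{-2}\one_{x<h}+4V'(x)^2/b^2 .
\end{equation}

Call $\Y$ {\it regular} if the singular values of its $k\times n$ matrix lie in $[\sqrt n/2,3\sqrt n/2]$, and some $w_*$ with $\|w_*\|\leq1-2\eta$ has $\langle w_*,y_l\rangle\geq b+h$ for all $l$. This fails with probability at most $Ce^{-cn}$. For the singular values the bound is standard. For $w_*$, put $b'=(b+h)/(1-2\eta)$. By the minimax theorem, $w_*$ exists if $\|\sum_lz_ly_l\|\geq b'\sum_lz_l$ for all $z\in[0,\infty)^k$. Gordon's inequality \cite{Gordon}, applied as in \cite{Stojnic}, bounds the probability of failure by
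\[
2\,\Prob\big(\|g_n\|\leq\|(g_k+b'\one)_+\|\big),
\]
where $g_n,g_k$ are independent standard Gaussian vectors in $\Real^n,\Real^k$. This is exponentially small, because
\[
k\,\E(g+b')_+^2\leq(b'/b)^2k\,\E(g+b)_+^2\leq(1-\varepsilon/2)n .
\]
Irregular samples thus contribute $o(1)$ to the cost.

Fix a regular $\Y$ and an index $i$. For $q\leq b$, let $\mu_q\propto e^{-U}$ be the law obtained by replacing $b$ by $q$ in the argument of the $i$th term. Then $\mu_b=\mu_\Y$, and $\mu_q$ tends to $\mu_{-\infty}=\mu_{\Y^{(i)}}$ in total variation as $q\to-\infty$. Write $V_l,V_l',V_l''$ for $V$ and its derivatives at the $l$th argument.

{\it Step 1: storage.} The minimizer $w_0$ of $U$ has $U(w_0)\leq U(w_*)=\lambda\|w_*\|^2/2$, so $\|w_0\|\leq1-2\eta$. Integration by parts gives $\E_q\langle\nabla U,w-w_0\rangle=n$. By strong convexity,
\[
\E_q\|w-w_0\|^2\leq\eta^2,\qquad\E_qU\leq U(w_0)+n\leq Cn .
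\]
Thus $\E_q\|w\|^2\leq(1-\eta)^2$. By concentration for strongly log-concave measures, $\|w\|\leq1$ with probability $1-o(1)$. By Markov's inequality, all $V_l$ are below $V(0)$ with probability $1-O(1/n)$. Taking $q=b$ and $q=-\infty$ shows that $\Y$ and $\Y^{(i)}$ are stored.

{\it Step 2: mean curvature.} Let $H=\E_q\|\nabla U\|^2$, which equals $\E_q\mathrm{tr}\nabla^2U$. By (\ref{eq:V}),
\[
H\leq\lambda n+\frac{9nk}{\eta^2}+\frac{9n}{b^2}\sum_l\E_qV_l'^2 .
\]
Since $\sum_lV_l'y_l=\nabla U-\lambda w$, the lower bound on the singular values gives $\frac n4\sum_l\E_qV_l'^2\leq2H+2\lambda^2$. As $72/b^2\leq1/2$, these two inequalities imply
\begin{equation}\label{eq:H}
H\leq Cn^2,\qquad\sum_l\E_qV_l'^2\leq Cn .
\end{equation}

For $f$ as in Lemma \ref{lem:hamming} we get $\Var_qf\leq Cn$. The derivative of $\E_qf$ in $q$ is the covariance of $f$ and $V_i'$. Kantorovich--Rubinstein duality holds for lower semicontinuous metrics \cite[Theorem 1.14]{Villani}, and in particular for the Hamming metric. Hence
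\begin{equation}\label{eq:path}
\E[N_i\,|\,\Y]\leq C\sqrt n\int_{-\infty}^b\sigma(q)\,dq,\qquad\sigma(q)^2=\Var_qV_i' .
\end{equation}

{\it Step 3: length of the path.} Put $P_i(q)=-\E_qV_i'\geq0$. It is minus the logarithmic derivative of $\int e^{-U}dw$, and this integral is log-concave in $q$ by Pr\'ekopa's theorem. Therefore $P_i'=\E_qV_i''-\sigma^2\geq0$. By (\ref{eq:V}),
\begin{equation}\label{eq:sigma}
\sigma^2\leq4\eta^{-2}p+4(\sigma^2+P_i^2)/b^2,\qquad p=\mu_q(\langle w,y_i\rangle<q+h).
\end{equation}
So $\sigma(q)\leq C(1+P_i(b)/b)$ for all $q\leq b$. The variable $V_i'$ vanishes outside an event of probability $p$, which gives $P_i^2\leq p(\sigma^2+P_i^2)$. If $p\leq1/2$, then $P_i^2\leq\sigma^2$, and (\ref{eq:sigma}) improves to $\sigma^2\leq Cp$.

Let $m_i$ be the mean of $\langle w,y_i\rangle$ under $\mu_{-\infty}$. The density $d\mu_q/d\mu_{-\infty}$ is a non-decreasing function of $\langle w,y_i\rangle$. For $q\leq m_i-h-1$, concentration therefore gives
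\[
p\leq\mu_{-\infty}(\langle w,y_i\rangle<q+h)\leq e^{-(m_i-h-q)^2}.
\]
Splitting the integral at $m_i-h-1$, we obtain
\[
\int_{-\infty}^b\sigma(q)\,dq\leq C(b+|m_i|)\big(1+P_i(b)/b\big).
\]

The barycentre of $\mu_{\Y^{(i)}}$ is independent of $y_i$, and has norm at most $1$ when $\Y$ is regular. So $\E[m_i^2\one_{\Y\ \mathrm{regular}}]\leq1$. By (\ref{eq:H}), $\frac1k\sum_iP_i(b)^2\leq Cn/k\leq Cb^2$. Averaging (\ref{eq:path}) and using the Cauchy--Schwarz inequality gives $s\leq Cb\sqrt n\leq Cb^2\sqrt k$. $\square$

\medskip\noindent
{\it Proof of Theorem \ref{thm:main}}. The lower bounds are Theorems \ref{thm:low} and \ref{thm:high} with $J=0$. The first upper bound in (a) is Theorem \ref{thm:gibbs}, which also gives the second when $\rho$ exceeds a small constant. For smaller $\rho$ and $M\geq k$, use Theorem \ref{thm:local}(a) with $\psi(z)=z$ and a large constant $\beta$. The upper bound in (c) is Theorem \ref{thm:local}(b).

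For (b), let $\tau$ attain the maximum defining $\kappa$. Differentiating $\tau^2\|\psi_\tau\|^2$ gives $\|\psi_\tau\|^2=\tau\E|\psi_\tau(g)|$. Hence
\[
\E[g\psi_\tau(g)]=\|\psi_\tau\|^2+\tau\E|\psi_\tau(g)|=2\|\psi_\tau\|^2 .
\]
For $\psi=\psi_\tau/\|\psi_\tau\|$ it follows that $\E|\psi(g)|/\gamma^2=1/(4\kappa)$. This function is a limit in Gaussian $L^2$ of functions allowed in Algorithm \ref{alg:ternary}. Since $b^2/\ln k\to\infty$, Theorem \ref{thm:local}(a) applies with every fixed $\beta>1$. Let the approximation improve and $\beta$ tend to $1$ sufficiently slowly. $\square$

\section{Example}\label{sec:example}

\subsection{A lightly loaded unit}

Take $k=n^{1/2}$ and $\ln M=n^{1/10}$, so that $\rho\sim2n^{-2/5}$. A functional built from the mean of the examples, as in \cite{TGSR}, rewrites all $n$ weights when one example is withdrawn. By Theorem \ref{thm:main}(b), the optimal cost is asymptotic to a constant multiple of
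\[
n^{7/20}/\sqrt{\ln n},
\]
and the constant is about $1.43$.

\subsection{Hiding and forgetting}

In the same setting, run Algorithm \ref{alg:ternary} with $\beta=2$. The Chernoff bound in its proof applies to both tails, so all $\langle w,y_l\rangle$ equal $(2+o(1))b\|w\|$. Let $z$ be $y_i$ restricted to its first $\lceil100b^2\rceil$ coordinates, and subtract $2b\|w\|z/\|z\|^2$ from $w$. This change has norm about $\|w\|/5$. It reduces the inner product with $y_i$ to $o(b\|w\|)$, and moves the others by $O(\sqrt{\ln k}\,\|w\|)$.

The edited unit rejects $y_i$ and accepts every other example, at the price of only $O(n^{1/10})$ weights. By Theorem \ref{thm:low}, however, the leakage of so short a patch is at least a constant multiple of $\ln M$. The response to the example has been removed, while information about it remains in the weights.

\section{Conclusion}\label{sec:conclusion}

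For Gaussian examples, the requirement of reversibility in \cite{TGSR} can be met one example at a time, at any load below capacity. At a fixed load and for sufficiently large $M$, the price is a fraction $\Theta(k^{-1/2})$ of the weights of a linear unit, and no learning rule does better. When $\ln M/\ln k\to\infty$, quantized non-iterative rules attain the optimal constant in the limits of light and of nearly full load.

Three questions remain open. The constant at intermediate loads is not determined. When $M<k$ and $\rho\to0$, the bounds in Theorem \ref{thm:main}(a) differ by a factor $\sqrt{\ln(e/\rho)}$. Finally, the editor of Algorithm \ref{alg:gibbs} is obtained by duality, and we do not claim that it can be implemented efficiently.

\end{document}
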